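# The Whole Value Function for the Price of One Level: One-Round Communication Complexity of Episodic Value Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ machines holds $n$ episodes of length $H$ and sends one message to a server. With $C$ linear features, about $C$ bits per machine are known to be necessary and sufficient to estimate the value function at one level of the episode. We ask what all $H$ levels cost. With $S$ states per level, and under a condition on the local sample size, the budget needed for the centralised minimax rate is, up to logarithmic factors,
$$C+CH\min\Big\{1,\frac Cm,\frac{\log S}{m}\Big\}.$$
With enough machines, the $CH$ parameters therefore cost no more than the $C$ parameters of one level. The algorithm chains multi-step temporal difference estimates at dyadic scales. For large state spaces we also find a threshold at $C^2H$ total bits. Below it, no protocol beats the Monte-Carlo rate by more than logarithmic factors. Across it, the minimax risk can fall by a factor of nearly $H$.

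## 1. Introduction

Devices that gather experience on their own may be able to upload only one short message. Ziomek, Wang and Yang (2022) formalised this as distributed offline reinforcement learning with one round and a bit budget. In the episodic case they fix a level $h$ and estimate the parameter $\theta_h\in\mathbb R^C$ of its value function. They show that about $C$ bits per machine are necessary, and that averaging local Monte-Carlo regressions attains this.

In most uses, a value function is needed at every level. Repeating their algorithm costs about $CH$ bits, while their lower bound remains about $C$. Counting parameters suggests that $CH$ is correct. The features of different levels need not be related, and $\theta_h$ need not be close to $\theta_{h+1}$.

We show that this count is correct only when there are few machines. The return has variance at most $H^2$, and this variance is shared among the steps of the episode. A typical short stretch therefore carries little noise, and a small fraction of the machines can report on it. To use such reports, the server needs a crude model of how features move across the stretch. This model has a fixed total cost, which the machines can split. Our lower bounds show that its cost is unavoidable.

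| Target | Number of machines | Bits per machine | Attained by |
|---|---|---|---|
| One level (Ziomek et al., 2022) | any | $\tilde\Theta(C)$ | Monte Carlo |
| All levels | $m\le D$ | $\tilde\Theta(CH)$ | Monte Carlo |
| All levels | $D\le m\le DH$ | $\tilde\Theta(CHD/m)$ | Algorithm 1 |
| All levels | $m\ge DH$ | $\tilde\Theta(C)$ | Algorithm 1 |

*Table 1: Budget needed for the centralised rate, where $D=\min\{C,\log_2S\}$. The conditions on $n$ are given in Section 2 and Corollary 3.*

Our contributions are as follows.

- We prove a lower bound for all one-round protocols that depends on the horizon and the number of machines (Theorem 1).
- We give a temporal difference (TD) algorithm with the centralised risk, up to a constant, and a matching budget (Theorem 2). It saves a factor of up to $H$ over Monte Carlo.
- For large state spaces, we show that bootstrapping cannot substantially improve the worst-case risk until the total communication reaches about $C^2H$ bits (Theorems 4 and 5).

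## 2. Problem Formulations

A fixed policy induces a Markov reward process with episodes $(s_0,r_0,\dots,s_{H-1},r_{H-1})$. Each level has at most $S$ states, with publicly known features $\phi_h(s)\in\mathbb R^C$. Write $\phi_h=\phi_h(s_h)$ and $\Sigma_h=\mathbb E[\phi_h\phi_h^\top]$, and set $\phi_H=\theta_H=0$. The law of an episode, including $\Sigma_h$, is unknown.

**Assumption 1.** Rewards satisfy $|r_h|\le1$, and $\mathbb E[\sum_{t\ge h}r_t\mid s_h]=\phi_h^\top\theta_h$ almost surely for every $h$.

**Assumption 2.** For a fixed constant $\kappa\ge3$, we have $\|\phi_h(s)\|^2\le\kappa C$ and $\Sigma_h\succeq I$.

Assumption 2 is a rescaling of features in the unit ball with smallest covariance eigenvalue of order $1/C$. The transitions are not assumed linear.

Each machine holds $n$ independent episodes and sends a message in $\{0,1\}^B$, where $B\ge1$. Public and private randomness are allowed.

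**Definition 1.** The minimax risk is
$$M(B)=\inf\ \sup\ \mathbb E\sum_{h<H}\|\hat\theta_h-\theta_h\|^2 .$$
The infimum is over protocols and estimators, which are given the feature map. The supremum is over feature maps and processes satisfying both assumptions.

Throughout, we write
$$\varrho=\frac{CH^3}{mn},\qquad \Lambda=\log(mnCH),\qquad D=\min\{C,\log_2S\}.$$
Theorems 1 and 5 show that $\varrho$ is the centralised minimax rate. Constants, including those in $\lesssim$, depend only on $\kappa$. A tilde hides powers of $\Lambda$, but not of $\log S$. All results assume
$$C,H\ge2,\qquad S\ge2C,\qquad n\ge c_0C\Lambda^4,$$
where $c_0$ is a sufficiently large constant.

### 2.1 Quantisation

Our algorithms clip each real number to a polynomial range and round it to precision $e^{-c\Lambda}$, for a large constant $c$. A vector in $\mathbb R^C$ thus costs $O(C\Lambda)$ bits. A state is sent as its index or as its rounded feature vector, whichever is shorter. This costs $O(D\Lambda)$ bits.

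## 3. Linear Value Function Prediction at All Levels

**Theorem 1.** For every $B$,
$$M(B)\gtrsim\min\left\{H^3,\ \varrho\max\Big\{1,\ \frac CB,\ \frac{CH}{B\Lambda^2}\min\Big\{1,\frac Dm\Big\}\Big\}\right\}.$$

*Proof (sketch).* The full proof is in Appendix B. In the hard instance, $\theta_h$ encodes a pair $(\vartheta,W_h\vartheta)$. Each machine has noisy information on $\vartheta$. The matrices $W_h$ are known to the machines but not to the server.

Since the machines can coordinate through these matrices, we cannot bound each message separately. Instead, we give each machine two data sets and run the server on all $2^m$ combinations of the resulting messages. The linear part of this function is determined by $2mB$ bits. If the protocol is accurate, that linear part must correlate with the matrices $W_h$. ∎

We now describe the algorithm. For $a<H$, let $L(a)$ be the largest power of two dividing $H-a$, and call $b=a+L(a)$ the *parent* of $a$. Repeatedly passing to the parent leads from any level to $H$ in at most $J=\lfloor\log_2H\rfloor+1$ steps.

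Each machine uses $n_0=\lfloor n/2\rfloor$ episodes for fitting and holds out the rest. Let $X_h\in\mathbb R^{n_0\times C}$ contain its fitting features at level $h$. For a power of two $L\le H$, the *grid of scale $L$* is $\{h:L\text{ divides }H-h\}$. On this grid, $L$-step least-squares TD is the recursion
$$u_H=0,\qquad u_a=X_a^{+}(g_a+X_{a+L}u_{a+L}).\tag{1}$$
Here $g_a$ lists the sums $r_a+\dots+r_{a+L-1}$, and $^+$ denotes the pseudo-inverse.

The algorithm has a *private* mode, with $\eta=0$, and a *shared* mode, with $\eta=c_1C\Lambda/n$. Put $q=\lceil c_2C\Lambda^3\rceil$ and
$$\omega_L=(1+\log_2(H/L))^2,\qquad m_L=\min\big\{m,\lceil m\,\omega_L^2(L/H+\eta)\rceil\big\}.$$

> **Algorithm 1 (Dyadic TD).**
>
> List each level $a$ consecutively $m_{L(a)}$ times, and deal the list cyclically to the machines. Let $I_a$ be the set of machines that receive $a$.
>
> *On the machines,* for each level $a$ with parent $b$:
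> 1. Each $i\in I_a$ runs (1) at scale $L(a)$ and sends $u_a^i$ and $u_b^i$.
> 2. In private mode, each $i\in I_a$ also sends the pairs $(s_a,s_b)$ from its first $q$ fitting episodes.
> 3. In shared mode, only $q$ pairs are sent for level $a$, and they serve every $i\in I_a$. These $qH$ tasks are dealt cyclically. The $j$th pair comes from its sender's $j$th held-out episode.
>
> *At the server:*
> 1. From the $q$ pairs serving $(a,i)$, form $T_a^i=(\sum\phi_a\phi_a^\top)^+\sum\phi_a\phi_b^\top$.
> 2. Set $\hat\theta_H=0$. For $a=H-1,\dots,0$, set
> $$\hat\theta_a=\frac1{|I_a|}\sum_{i\in I_a}\big[u_a^i+T_a^i(\hat\theta_b-u_b^i)\big].$$
> 3. Project each $\hat\theta_a$ onto the ball of radius $H$.

**Theorem 2.** In either mode, Algorithm 1 has worst-case risk $O(\varrho)$. In the cheaper mode, each machine sends
$$\tilde O\Big(C+\frac{CHD}{m}+\min\Big\{CD,\frac{C^2H}{n}\Big\}\Big)\text{ bits}.$$

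*Proof (sketch).* The full proof is in Appendix D. The local estimates $u_a^i$ and $u_b^i$ are both noisy, but most of their noise cancels in $u_a^i-T_a^iu_b^i$. An energy identity for products of projections bounds what remains, summed over a whole grid, by the noise of a single Monte-Carlo regression. The remainder is also centred, although $T_a^i$ is crude. It therefore averages out across machines. ∎

Let $B^*$ be the least budget with $M(B)\le c_\star\varrho$, where $c_\star$ is a constant large enough for Theorems 2 and 5.

**Corollary 3.** If $S\le n$, or if $n\ge C\min\{H,m/D\}$, then
$$B^*=\tilde\Theta\big(C+CH\min\{1,D/m\}\big).$$

*Proof.* Since $\varrho\le H^3/c_0$ and $c_0$ is large, Theorem 1 gives the lower bound. For $m\le D$, the upper bound is Theorem 5 with $B\asymp CH\Lambda$. For $m>D$, use Theorem 2. If $S\le n$, then $CD=\tilde O(C)$. Under the other condition, $C^2H/n\le C+CHD/m$. ∎

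The first condition holds whenever every state appears in each machine's data, as Ziomek et al. assume. For $S\ge2^C$, the second holds whenever $n\ge m$ or $n\ge CH$.

## 4. Value Function Prediction below the Threshold

For large state spaces, Algorithm 1 spends about $C^2H$ bits in total on its model. One might hope that part of this budget buys part of the benefit. In the worst case it does not.

**Theorem 4.** There is a constant $c>0$ such that, if $S\ge2^C$ and $mB\le cC^2H/\Lambda$, then
$$M(B)\gtrsim\min\Big\{H^3,\ \varrho\,\frac{CH}{B\Lambda^2}\Big\}.$$

*Proof (sketch).* The full proof is in Appendix C. We draw $O(\Lambda)$ data sets per machine at one parameter. By rejection sampling, their messages suffice to simulate the protocol at all nearby parameters. They therefore determine a smoothed derivative of the estimator, which must correlate with the hidden matrices. ∎

The matching protocol is Monte-Carlo least squares, with the levels divided among the machines.

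**Theorem 5.** There is a constant $c_3$ such that, if $B\ge c_3C\Lambda\max\{1,H/m\}$, Monte-Carlo least squares has worst-case risk $O(\varrho\max\{1,CH\Lambda/B\})$.

The proof is in Appendix E. Where both theorems apply, $M(B)=\tilde\Theta(\varrho\max\{1,CH/B\})$.

To see the jump, take $m=CH\le n$, $S\ge2^C$ and $C$ large compared with $\Lambda$. With $cC/\Lambda$ bits per machine, the risk is $\tilde\Omega(H\varrho)$. With $\tilde O(C)$ bits, it is $O(\varrho)$.

## 5. Discussions

The closest result is the one-level theorem of Ziomek et al. (2022), which builds on Zhang et al. (2013). For Gaussian means, the communication needed for the centralised rate is proportional to the number of parameters (Garg et al., 2014). Corollary 3 shows when this rule fails across the levels of an episode.

Liu and Olshevsky (2021) and Tian et al. (2024) prove linear speedups for one-shot averaging of discounted TD, where each machine sends its whole parameter vector. Salgia and Chi (2024) prove horizon-dependent communication bounds for a class of multi-round Q-learning algorithms. Arjevani and Shamir (2015) prove a quadratic one-round lower bound for optimisation. None of these works concerns sharing communication across levels. Cheikhi and Russo (2023) quantify when TD has lower variance than Monte Carlo. In our setting the two have the same worst-case rate, and TD's advantage is in communication.

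Several ingredients are borrowed:

- Least-squares TD is due to Bradtke and Barto (1996), and our use of total variance follows Azar et al. (2013).
- The parent map is that of Fenwick (1994). Assigning fewer machines to less noisy scales resembles multilevel Monte Carlo (Giles, 2008).
- The $C/B$ term in Theorem 1 uses the Fisher information argument of Barnes et al. (2020).
- Recombining simultaneous messages computed on different inputs goes back to Babai et al. (2003). Our two-copy construction also resembles the supersample of Steinke and Zakynthinou (2020).

Some gaps remain beyond logarithmic factors. When $S>n$ and $n<C\min\{H,m/D\}$, our upper and lower bounds need not match. We have also not determined the risk at every budget below $B^*$. Finally, our lower bounds concern parameter error and use the fact that linearity is required only on states visited with positive probability. Predicting values without estimating parameters could be cheaper.

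## References

- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- L. Babai, A. Gál, P. Kimmel, S. Lokam. Communication complexity of simultaneous messages. *SIAM J. Comput.*, 2003.
- L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
- S. Bradtke, A. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 1996.
- D. Cheikhi, D. Russo. On the statistical benefits of temporal difference learning. arXiv:2301.13289, 2023.
- P. Fenwick. A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 1994.
- A. Garg, T. Ma, H. Nguyen. On communication cost of distributed statistical estimation and dimensionality. NeurIPS, 2014.
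- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- R. Liu, A. Olshevsky. Distributed TD(0) with almost no communication. arXiv:2104.07855, 2021.
- S. Salgia, Y. Chi. The sample-communication complexity trade-off in federated Q-learning. arXiv:2408.16981, 2024.
- T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.
- H. Tian, I. Paschalidis, A. Olshevsky. One-shot averaging for distributed TD(λ) under Markov sampling. arXiv:2403.08896, 2024.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Zhang, J. Duchi, M. Jordan, M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. NeurIPS, 2013.
- J. Ziomek, J. Wang, Y. Yang. Settling the communication complexity for distributed offline reinforcement learning. arXiv:2202.04862, 2022.

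## Appendix A. General tools for the lower bounds

A random vector $X$ is *$\nu$-sub-Gaussian* if $\mathbb Ee^{\langle u,X\rangle}\le e^{\nu\|u\|^2/2}$ for all $u$. Matrices carry the Frobenius inner product.

We use Theorem 4.4.5 of Vershynin (2018). A $k\times l$ matrix with independent $\nu$-sub-Gaussian entries satisfies
$$\|\cdot\|_{\rm op}\lesssim\sqrt\nu\,(\sqrt k+\sqrt l+t)\quad\text{with probability at least }1-2e^{-t^2}.\tag{2}$$

**Lemma 6.** Let $X$ be $\nu$-sub-Gaussian. Let $U$, which may depend on $X$, take values in a fixed set of at most $2^k$ vectors, where $k\ge1$. Then $\mathbb E\langle U,X\rangle\lesssim\sqrt{\nu k\,\mathbb E\|U\|^2}$.

*Proof.* We have $\langle U,X\rangle\le\|U\|\max_u|\langle u/\|u\|,X\rangle|$, where $u$ ranges over the nonzero vectors of the set. By a union bound, the maximum has second moment $O(\nu k)$. Apply Cauchy–Schwarz. ∎

### A.1 The hidden matrix

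Fix an integer $p$ with $1\le p\le C/2$ and $C2^p\le S$. Put
$$d=p\lfloor C/(2p)\rfloor\in[C/4,C/2],\qquad H'=\lfloor H/2\rfloor,\qquad N=dH'.$$
By (2), there is an absolute constant $c_4\ge1$ such that a uniform $p\times p$ sign matrix has operator norm at most $c_4\sqrt p$ with probability at least $1/2$. Let $A$ be such a matrix conditioned on this event. Its law is symmetric, so
$$\mathbb Ee^{\langle A,V\rangle}=\mathbb E\cosh\langle A,V\rangle\le1+2\big(e^{\|V\|_F^2/2}-1\big)\le e^{\|V\|_F^2}.$$

For $h<H'$, let $W_h\in\mathbb R^{d\times d}$ be block diagonal, all blocks being independent copies of $A/\sqrt p$. Stack these matrices into $W\in\mathbb R^{N\times d}$. Then $W$ is $(2/p)$-sub-Gaussian. Its rows are unit vectors, so $\|W\|_F^2=N$.

### A.2 Reduction to a statistical problem

Let $\vartheta$ have any prior on $[-\frac12,\frac12]^d$, independent of $W$. In the *reduced problem*, machine $i$ sees $W$ and data $Z_i$. For each $k\le d$, the data contain $n_{ik}$ independent signs of mean $\vartheta_k$. The counts are fixed, with $n_{ik}\le\ell:=2n/C$ and $\sum_kn_{ik}\le n$.

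Each machine sends a deterministic $B$-bit message $Y_i$. From these messages, the server computes estimates $\hat\vartheta$ and $F$. Put
$$R_0=\mathbb E\|\hat\vartheta-\vartheta\|^2,\qquad R=\mathbb E\|F-W\vartheta\|^2.$$

**Lemma 7.** Any protocol with worst-case risk $\mathcal M$ yields a protocol for some reduced problem with
$$\mathcal M\gtrsim\frac{H^2}{C}(HR_0+R).$$

*Proof.* Let $\beta=1/(3c_4)$, let $\mathbf e_k$ be the standard basis of $\mathbb R^C$, and embed $\mathbb R^d$ in the first $d$ coordinates. An episode draws a uniform label $k\in\{1,\dots,C\}$ and keeps it throughout.

At levels $h<H'$, rewards are zero and the states are as follows.

- A label $k\notin(d,2d]$ has one state, with feature $\frac32\sqrt C\,\mathbf e_k$.
- A label $d+j$ with $1\le j\le d$ has one state for each vector $w$ with entries $\pm p^{-1/2}$ on the block of $j$ and zeros elsewhere. Its feature is $\frac32\sqrt C(\mathbf e_{d+j}-\beta w)$. The episode visits the state whose $w$ is row $j$ of $W_h$.

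On entering level $H'$, the episode draws a sign $z$ of mean $\vartheta_k$ if $k\le d$, and of mean zero otherwise. It then stays in state $(k,z)$, with feature $z\sqrt C\,\mathbf e_k$ and reward $z$. Unvisited states have arbitrary transitions.

The feature map does not depend on $(W,\vartheta)$. Each level has at most $C2^p$ states, and squared feature norms are at most $3C$.

For $h\ge H'$, we have $\Sigma_h=I$ and $\theta_h=(H-h)C^{-1/2}(1,\dots,1)$. For $h<H'$, the $C$ visited features form a matrix $\frac32\sqrt C(I-V)$ with $\|V\|_{\rm op}\le1/3$, so $\Sigma_h\succeq I$. The value there is $(H-H')\vartheta_k$ for labels $k\le d$ and zero for the others. It is linear with
$$\theta_h=\frac{2(H-H')}{3\sqrt C}\,(\vartheta,\ \beta W_h\vartheta,\ 0).$$
Both assumptions therefore hold.

Read $F$ off the second components of the estimates $\hat\theta_h$. Read $\hat\vartheta$ off the average of their first components. By convexity, the loss is at least a constant times $(H^2/C)(H\|\hat\vartheta-\vartheta\|^2+\|F-W\vartheta\|^2)$.

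All label counts are at most $\ell$ with probability at least $1-mCe^{-n/(3C)}\ge1/2$. The labels, the signs with labels above $d$, and the protocol's coins are independent of $(W,\vartheta)$. We can thus fix them so that the counts are at most $\ell$ and the Bayes risk is at most $2\mathcal M$. What remains is a reduced problem. ∎

## Appendix B. Proof of Theorem 1

Take $p=\lfloor\min\{m,C/2,\log_2(S/C)\}\rfloor$. Then $1\le p\le m$ and $p\gtrsim\min\{m,D\}/\Lambda$.

Let the coordinates of $\vartheta$ be independent with density $\mu(t)=4\cos^2(2\pi t)$ on $[-\frac14,\frac14]$. The prior score $\psi_0$ has independent centred coordinates of variance $16\pi^2$.

Let $\psi_i$ be the score of $Z_i$. Its $k$th coordinate is a sum of at most $\ell$ independent centred terms $z/(1+z\vartheta_k)$, each bounded by $2$. Given $\vartheta$, the coordinates of $\psi_1,\dots,\psi_m$ are therefore independent and $4\ell$-sub-Gaussian.

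Integration by parts in $\vartheta$, as in the van Trees inequality, gives
$$N=\mathbb E\Big\langle F-W\vartheta,\ W\sum_{i=0}^m\psi_i\Big\rangle\le4\pi\sqrt{RN}+\sum_{i=1}^m\mathbb E\langle F,W\psi_i\rangle.\tag{3}$$
In the same way,
$$d\le4\pi\sqrt{R_0d}+\sum_{i=1}^m\mathbb E\langle\hat\vartheta-\vartheta,\psi_i\rangle.\tag{4}$$

**Bounding $R_0$.** Put $U_i=\mathbb E[\psi_i\mid Y_i,\vartheta,W]$. Since $\mathbb E\|U_i\|^2=\mathbb E\langle U_i,\psi_i\rangle$, Lemma 6 applied given $(\vartheta,W)$ yields $\mathbb E\|U_i\|^2\lesssim\ell B$. Jensen's inequality also yields $\mathbb E\|U_i\|^2\lesssim\ell d$.

Given $(\vartheta,W)$, the pairs $(\psi_i,Y_i)$ are independent. We may therefore replace $\psi_i$ by $U_i$ in (4), and the $U_i$ are centred and orthogonal. Cauchy–Schwarz gives
$$R_0\gtrsim\min\Big\{d,\ \frac{d^2}{m\ell\min\{B,d\}}\Big\}.\tag{5}$$

**Bounding $R$.** Suppose that $R\le N/(64\pi^2)$. The last sum in (3) is then at least $N/2$.

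Given $\vartheta$, draw two independent data sets $Z_i^+,Z_i^-$ for every machine, and let $\psi_i^+$ be the score of $Z_i^+$. For $\sigma\in\{\pm1\}^m$, let $F^\sigma$ be the output on $(Z_i^{\sigma_i})_i$, always with the same $W$. Define
$$F_i=2^{-m}\sum_\sigma\sigma_iF^\sigma .$$
Bessel's inequality on the hypercube gives $\sum_i\|F_i\|^2\le2^{-m}\sum_\sigma\|F^\sigma-W\vartheta\|^2$. Hence
$$\mathbb E\sum_i\|F_i\|^2\le R.\tag{6}$$
If $\sigma_i=-1$, then $F^\sigma$ is independent of the centred vector $\psi_i^+$ given $(\vartheta,W)$. Therefore $\mathbb E\langle F_i,W\psi_i^+\rangle=\frac12\mathbb E\langle F,W\psi_i\rangle$.

Let $U$ be the matrix $\sum_iF_i(\psi_i^+)^\top$, with entries outside the fixed block pattern of $W$ set to zero. We have shown that
$$\mathbb E\langle U,W\rangle\ge N/4.$$

For each block of $p$ coordinates, restrict $[\psi_1^+,\dots,\psi_m^+]$ to that block. Let $\Gamma$ be the largest operator norm of these $p\times m$ matrices. Each row of $U$ uses only one block, so $\|U\|_F^2\le\Gamma^2\sum_i\|F_i\|^2$. By (2) and a union bound,
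$$\mathbb E\Gamma^2\lesssim\ell(m+p+\log C)\lesssim\ell m\Lambda.$$

Now condition on $\vartheta$ and all the $Z_i^\pm$. This fixes $\Gamma$ and leaves the law of $W$ unchanged. The matrix $U$ depends on $W$ only through $2m$ messages, so it takes at most $2^{2mB}$ values. Lemma 6, followed by Cauchy–Schwarz and (6), gives
$$N\lesssim\sqrt{\frac{mB}{p}\cdot\ell m\Lambda\cdot R}.$$
Thus in all cases
$$R\gtrsim\min\Big\{N,\ \frac{N^2p}{\ell m^2B\Lambda}\Big\}.\tag{7}$$
Insert (5) and (7) into Lemma 7, using $d\asymp C$, $N\asymp CH$ and $\ell=2n/C$. ∎

## Appendix C. Proof of Theorem 4

Take $p=d=\lfloor C/2\rfloor$, which is allowed because $C2^p\le2^C$. Let
$$\vartheta=\vartheta^0+\tau\xi,\qquad\tau^2=\frac1{320\,n\Lambda},$$
where $\vartheta^0\sim\mu^{\otimes d}$ and $\xi$ is an independent uniform sign vector. Clipping $F$ to $[-\sqrt d,\sqrt d]^N$ does not increase $R$, so assume it is clipped. If $R>N/(64\pi^2)$, Lemma 7 gives risk $\gtrsim H^3$. Assume otherwise.

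**Step 1: the output correlates with $W\xi$.** Put $\mu_\pm(t)=\mu(t\mp\tau)$. The coordinates of $\mathbb E[\xi\mid\vartheta]$ are independent and centred, with variance
$$\int\frac{(\mu_+-\mu_-)^2}{2(\mu_++\mu_-)}\le\int(\sqrt{\mu_+}-\sqrt{\mu_-})^2\le4\tau^2\int\big((\sqrt\mu)'\big)^2=16\pi^2\tau^2.$$
Given $\vartheta$, the vector $\xi$ is independent of $(F,W)$. Hence $|\mathbb E\langle F-W\vartheta,W\xi\rangle|\le4\pi\tau\sqrt{RN}$. Since $\mathbb E\langle W\vartheta,W\xi\rangle=\tau N$,
$$\mathbb E\langle F,W\xi\rangle\ge\tau N/2.\tag{8}$$

**Step 2: simulation.** Fix $\vartheta^0$ and $\xi$. Let $P_0$ and $P_1$ be the laws of one machine's data under $\vartheta^0$ and $\vartheta$.

The log-likelihood ratio is a sum of at most $n$ independent terms, each bounded by $2\tau$ in absolute value. Under $P_1$, each term has mean at most $2\tau^2$, by the $\chi^2$ bound on Kullback–Leibler divergence. Hoeffding's inequality gives
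$$P_1(P_1/P_0>2)\le e^{-1/(32n\tau^2)}=e^{-10\Lambda}.$$

Give each machine a pool of $K=\lceil40\Lambda\rceil$ independent draws from $P_0$. The pools and $\vartheta^0$ are jointly independent of $(\xi,W)$. Using fresh coins, accept each draw with probability $\min\{1,P_1/(2P_0)\}$. Use the first accepted draw, or the first draw if none is accepted.

An accepted draw has law proportional to $\min\{P_1,2P_0\}$, which is within $e^{-10\Lambda}$ of $P_1$ in total variation. The probability of no acceptance is at most $(3/4)^K\le e^{-10\Lambda}$.

Let $F'$ be the output on the selected draws. The laws of $(F',\vartheta^0,\xi,W)$ and $(F,\vartheta^0,\xi,W)$ differ by at most $\epsilon=2me^{-10\Lambda}$ in total variation, and $4d\epsilon\le\tau^2$. We also have $|\langle F,W\xi\rangle|\le Nd$ and $\|F-W\vartheta^0\|^2\le4Nd$. Together with (8), this gives
$$\mathbb E\langle F',W\xi\rangle\ge\tau N/4,\qquad\mathbb E\|F'-W\vartheta^0\|^2\le2R+3\tau^2N.$$

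**Step 3: counting.** Define
$$U=\mathbb E[F'\xi^\top\mid\vartheta^0,\text{pools},W].$$
Then $\mathbb E\langle U,W\rangle\ge\tau N/4$. Under this conditioning the coordinates of $\xi$ remain centred and orthonormal. Bessel's inequality therefore gives $\mathbb E\|U\|_F^2\le2R+3\tau^2N$.

The selection rule does not involve $W$. Given $\vartheta^0$ and the pools, $U$ is thus a function of the $mK$ messages computed from the pools. Lemma 6 gives
$$\tau^2N^2\lesssim\frac{mKB}{d}\,(R+\tau^2N).$$
If $mB\le cC^2H/\Lambda$ with $c$ small, the term containing $\tau^2N$ can be absorbed into the left side. Hence
$$R\gtrsim\frac{\tau^2N^2d}{mKB}\asymp\frac{C^3H^2}{mnB\Lambda^2}.$$
Lemma 7 completes the proof. ∎

## Appendix D. Proof of Theorem 2

Write $|x|_h^2=x^\top\Sigma_hx$. For $h<H$ we have $\|x\|^2\le|x|_h^2\le\kappa C\|x\|^2$ and $\|\theta_h\|\le H$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider $k$ i.i.d. positive semidefinite $l\times l$ matrices with mean $I$ and norm at most $\nu$. For $0<\epsilon\le1$, their average lies between $(1-\epsilon)I$ and $(1+\epsilon)I$, except with probability $2le^{-k\epsilon^2/(3\nu)}$.

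### D.1 Local errors

Fix a machine and a scale $L$. In this subsection, all levels lie on its grid and $b=a+L$. Define
$$Q_a(x,y)=\mathbb E(\phi_a^\top x-\phi_b^\top y)^2,\qquad\hat Q_a(x,y)=\|X_ax-X_by\|^2/n_0.$$
With $\eta_0=c_1C\Lambda/n\le1$, consider the conditions
$$X_h^\top X_h\succeq\tfrac12n_0\Sigma_h,\tag{9}$$
$$Q_a(x,y)\le2\hat Q_a(x,y)+\eta_0(|x|_a^2+|y|_b^2)\quad\text{for all }x,y.\tag{10}$$
For levels below $H$ and large enough constants, each fails with probability at most $e^{-10\Lambda}$. For (9), this follows directly from the Chernoff bound.

For (10), let $f=(\Sigma_a^{-1/2}\phi_a,-\Sigma_b^{-1/2}\phi_b)$ and $\Xi=\mathbb E[ff^\top]+\eta_0I$. The matrix $\Xi^{-1/2}(ff^\top+\eta_0I)\Xi^{-1/2}$ has mean $I$ and norm at most $1+2\kappa C/\eta_0$. The Chernoff bound with $\epsilon=1/2$ gives (10).

Let $\mathcal F_t$ be generated by the fitting episodes up to their arrival at level $t$. For $t<H$, let $G_t\in\mathcal F_t$ be the event that (9) holds for all $h\le t$ and (10) holds for all $b\le t$. Put
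$$\delta_t=g_t+X_{t+L}\theta_{t+L}-X_t\theta_t.$$
Given $\mathcal F_t$, the coordinates of $\delta_t$ are independent and centred, by Assumption 1 and the Markov property. They are bounded by $2H$. Along one episode $j$, they are martingale increments summing to a return minus its conditional mean. Thus
$$\sum_t\mathbb E\delta_{t,j}^2\le H^2.\tag{11}$$

Define $x_{h,t}=0$ for $h>t$, and
$$x_{t,t}=\mathbf 1_{G_t}X_t^+\delta_t,\qquad x_{a,t}=X_a^+X_bx_{b,t}\ \ (a<t),\qquad e_h=\sum_{t<H}x_{h,t}.$$
When all the $G_t$ hold, unrolling (1) gives $u_h-\theta_h=e_h$.

**Lemma 8.** We have $\mathbb E[e_h\mid\mathcal F_h]=0$ and $|e_h|_h\le3H^2$. Moreover,
$$\sum_a\mathbb E\hat Q_a(e_a,e_b)\lesssim\frac{CH^2}n,\qquad\sum_a\mathbb EQ_a(e_a,e_b)\lesssim\Big(1+\frac{\eta_0H}L\Big)\frac{CH^2}n.$$

*Proof.* Put $v_{h,t}=X_hx_{h,t}$. Both $x_{h,t}$ and $v_{h,t}$ are $\mathcal F_t$-measurable matrices applied to $\delta_t$. This proves that $e_h$ is centred. It also shows that cross terms with different $t$ vanish in both expectations.

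Let $\Pi_h=X_hX_h^+$, an orthogonal projection. For $a<t$ we have $v_{a,t}=\Pi_av_{b,t}$, so
$$\|v_{a,t}-v_{b,t}\|^2=\|v_{b,t}\|^2-\|v_{a,t}\|^2.$$
Telescoping and adding the term $a=t$ gives
$$\sum_a\hat Q_a(x_{a,t},x_{b,t})\le2\|v_{t,t}\|^2/n_0.$$
By (9), we also have $|x_{h,t}|_h^2\le2\|v_{t,t}\|^2/n_0\le8H^2$, which bounds $|e_h|_h$.

There are at most $H/L$ values of $a$. Use (10) for $a<t$ and (9) for $a=t$ to obtain
$$\sum_aQ_a(x_{a,t},x_{b,t})\le4(1+\eta_0H/L)\|v_{t,t}\|^2/n_0.$$

On $G_t$, the diagonal entries of $\Pi_t$ are at most $2\kappa C/n_0$. Conditional independence and (11) give
$$\sum_t\mathbb E\|v_{t,t}\|^2=\sum_{t,j}\mathbb E\big[\mathbf 1_{G_t}(\Pi_t)_{jj}\delta_{t,j}^2\big]\le2\kappa CH^2.$$
Summing the two preceding bounds over $t$ proves the lemma. ∎

### D.2 One step at the server

Let $b$ be the parent of $a$, and put $\epsilon=1/(4J)$. Call a set of $q$ pairs *good* if its empirical second-moment matrix at each level $h\in\{a,b\}$ lies between $(1\pm\epsilon)\Sigma_h$. For large $c_2$, this fails with probability at most $e^{-10\Lambda}$.

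Least squares is an orthogonal projection. For the matrix $T$ of a good set, it follows that
$$|x-Ty|_a^2\le\frac1{(1-\epsilon)q}\sum_{j\le q}(\phi_{a,j}^\top x-\phi_{b,j}^\top y)^2.\tag{12}$$
Taking $x=0$ gives $|Ty|_a\le(1+2\epsilon)|y|_b$.

Let $\tilde T_a^i$ equal $T_a^i$ if its pairs are good, and zero otherwise. Using the errors at scale $L(a)$, define
$$\zeta_a^i=e_a^i-\tilde T_a^ie_b^i,\qquad\bar\zeta_a=\frac1{|I_a|}\sum_{i\in I_a}\zeta_a^i.$$

*Private mode.* The matrix $\tilde T_a^i$ is $\mathcal F_b$-measurable, so $\zeta_a^i$ is centred by Lemma 8. These vectors are independent across machines. The errors $e_h^i$ are symmetric functions of the fitting episodes, so (12) and exchangeability give
$$\mathbb E|\zeta_a^i|_a^2\le2\,\mathbb E\hat Q_a(e_a,e_b)+9H^4e^{-10\Lambda}.$$

*Shared mode.* Given all held-out episodes, the $\zeta_a^i$ are independent and centred. The pairs are independent of the fitting data, so the same bound holds with $Q_a$ in place of $\hat Q_a$.

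In either mode, Lemma 8 now gives
$$\sum_{a:L(a)=L}\mathbb E|\bar\zeta_a|_a^2\lesssim\Big(1+\frac{\eta H}L\Big)\frac{CH^2}{n\,m_L}.\tag{13}$$

### D.3 Summing over levels

Let $\Omega$ be the event that all sets of pairs are good and that (9) and (10) hold for every machine and scale. A union bound gives $\Pr(\Omega^c)\lesssim e^{-\Lambda}$. After projection the loss is at most $4H^3$, so $\Omega^c$ contributes $O(\varrho)$. On $\Omega$, it suffices to bound the error before projection.

We first account for rounding. By (1), $\|X_hu_h\|\le\sqrt{n_0}H$. On $\Omega$ this gives $\|u_h\|\le\sqrt2H$, so clipping has no effect. The empirical second-moment matrices inverted by the server are at least $\frac34I$. Rounding therefore changes each $T_a^i$ by at most $\mathrm{poly}(C)$ times the precision.

With the precision of Section 2.1, the rounded matrices expand the relevant norms by at most $1+1/J$. Rounding also changes $(u_a^i-\theta_a)-T_a^i(u_b^i-\theta_b)$ by at most $e^{-\Lambda}$ in $|\cdot|_a$. The server's update hence satisfies
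$$|\hat\theta_a-\theta_a|_a\le(1+1/J)\,|\hat\theta_b-\theta_b|_b+|\bar\zeta_a|_a+e^{-\Lambda}.$$

Passing to a parent clears the lowest nonzero binary digit of $H-a$. The path from any level therefore uses each scale at most once, and a level $a$ lies on at most $L(a)$ paths. Iterate the last inequality along each path, and apply Cauchy–Schwarz with $\sum_L1/\omega_L\le2$. On $\Omega$, this gives
$$\sum_h\|\hat\theta_h-\theta_h\|^2\lesssim\sum_L\omega_LL\sum_{a:L(a)=L}|\bar\zeta_a|_a^2+\varrho.$$
By (13) and the definition of $m_L$, the double sum has expectation at most a constant times
$$\frac{CH^3}n\sum_L\frac{\omega_L(L/H+\eta)}{m_L}\le\varrho\sum_L\Big(\frac{\omega_LL}H+\eta\,\omega_L+\frac1{\omega_L}\Big)\lesssim\varrho.$$
The last step uses $\eta\sum_L\omega_L\lesssim C\Lambda^4/n\le1$.

### D.4 Counting bits

The number of levels dealt to a machine is at most
$$1+\frac1m\sum_L\frac HL\,m_L\lesssim\Lambda^5+\Lambda^4\eta H+\frac Hm.$$
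In private mode each level costs $\tilde O(CD)$ bits, for a total of $\tilde O(CD+CHD/m)$.

In shared mode each level costs $O(C\Lambda)$ bits, and each machine also sends at most $1+qH/m$ pairs. The total is $\tilde O(C+C^2H/n+CHD/m)$. Taking the smaller total proves the theorem. ∎

## Appendix E. Proof of Theorem 5

A machine can send $k\asymp B/(C\Lambda)$ vectors. For large $c_3$, we have $k\ge\max\{1,H/m\}$. Deal each level cyclically to $m'=\min\{m,\lfloor mk/H\rfloor\}$ machines. Each of them regresses the full return from level $h$ on $\phi_h$ and sends the result. The server averages these vectors and projects onto the ball of radius $H$.

Let $\delta$ list the returns minus their values. Under (9), the local error equals $\mathbf 1_{(9)}X_h^+\delta$. Given the states at level $h$, the coordinates of $\delta$ are independent and centred, with variance at most $H^2$. This error vector is therefore centred, with second moment at most $2CH^2/n_0$.

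Rounding and failures of (9) contribute $O(\varrho)$, as in Appendix D.3. Averaging over machines and summing over levels gives risk
$$O\Big(\frac{CH^3}{nm'}\Big)=O\Big(\varrho\max\Big\{1,\frac{CH\Lambda}B\Big\}\Big).\qquad∎$$
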